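\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal N^m}
\newcommand{\U}{\mathcal N^u}
\newcommand{\Fm}{\mathcal F_{M}}
\newcommand{\Fnl}{\mathcal F_{Z,NL}}

\title{Nonlinear network identifiability: The steady-state case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study whether a network with nonlinear functions on its edges can be recovered, graph included, from the equilibrium values of a few nodes when all the nodes receive constant inputs. Feedback cycles are allowed and no transient is observed. We assume that the rest equilibrium is nondegenerate, that no node is isolated, and that the edge functions vanish at zero, are meromorphic, and are neither linear nor linear fractional. We prove that the response determines the network in this class up to finitely many possibilities if and only if a node is measured in each sink of the condensation of an explicit auxiliary digraph, which accounts for conservation laws. The network is then unique unless it has a cycle of unmeasured nodes whose outgoing functions belong to four explicit cubic or exponential families, and each family produces ambiguous examples. In particular, one sensor, placed anywhere, identifies a generic strongly connected network of this class. The proof views the level sets of the response as translation manifolds in the sense of Lie, and uses the converse of Abel's theorem.
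\end{abstract}

\section{Introduction}

Many networks are studied by applying a constant perturbation, waiting, and recording where the system settles. In cell signaling, for instance, the transients are often hard to resolve, and the interactions are inferred from steady states \cite{kholodenko,sontag}. These methods work with the linearized response and measure every node. In the linear regime little can be saved: a sensor returns $n$ static gains, while a dense network on $n$ nodes has $n(n-1)$ unknowns.

The question of which nodes must be measured has a developed theory for linear networks with a known graph \cite{hendrickx,vanwaarde}. Vizuete and Hendrickx \cite{vh-static} discovered that nonlinearity makes it easier. In a fully excited acyclic network whose edges carry nonlinear entire functions vanishing at zero, the sinks reveal all the edges. They raised the problem of cycles, and showed in \cite{vh-full} that one sensor in each sink of the condensation suffices when the graph is known and the complete response from rest to time-varying inputs is available. Their proof unfolds the cycles in time, which produces an acyclic network again. Later work treats partial excitation \cite{vh-partial}, non-additive interactions \cite{vh-nonadd} and continuous time \cite{anantharaman}, in each case for acyclic graphs.

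At steady state there is no time along which to unfold. A constant input has already traveled around every loop when it is seen at the sensor, and no edge can be isolated by setting inputs to zero. One may therefore ask whether the economy of sensors found in \cite{vh-static} is due to nonlinearity alone, or whether it also needs an ordering of the nodes by the graph or by time.

We answer this question for fully excited networks with a nondegenerate rest equilibrium and meromorphic edge functions that are neither linear nor linear fractional. The class contains that of \cite{vh-static}, and the graph is not assumed to be known. Feedback creates two obstructions to identification, and no others. The first is a conservation law, which can make a group of nodes act as a sink. We detect these groups by a graph condition, and one sensor in each of them is necessary and sufficient for the ambiguity to be finite. The second obstruction is discrete, and requires a cycle of unmeasured nodes with special cubic or exponential functions. In the absence of such a cycle, as in networks of hyperbolic tangents or sines, the graph condition is necessary and sufficient for identifiability. These statements concern individual networks and involve no genericity.

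The method comes from classical geometry. The outgoing functions of a node form a curve in the space of inputs, and a level set of the measured response is a sum of such curves. Two indistinguishable networks thus write one manifold as a sum of curves in two ways. For hypersurfaces, this is the problem of double translation manifolds, which Lie and Wirtinger related to theta divisors of algebraic curves \cite{wirtinger,little}. From that theory we borrow the passage to tangent hyperplanes and the use of the converse of Abel's theorem \cite{griffiths,pereira}. What has to be added is the description of the degenerate case, the treatment of several sensors and of curves common to both sums, and the determination of the algebraic curves that a network can produce. These turn out to be unions of lines and conics.

\section{Problem formulation}

\subsection{Model class}

Let $V=\{1,\dots,n\}$. A network $f$ is a family of real functions $f_{i,j}$, $i\neq j$, that are analytic near $0$ and vanish at $0$. Its digraph $G$ has an edge from $j$ to $i$ when $f_{i,j}\not\equiv0$. The model of \cite{vh-static} is
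\begin{equation}\label{eq:dyn}
y_i^k=\sum_{j\neq i}f_{i,j}(y_j^{k-1})+u_i^{k-1},\qquad i\in V.
\end{equation}
We retain only its equilibria under constant inputs:
\begin{equation}\label{eq:model}
y_i=\sum_{j\neq i}f_{i,j}(y_j)+u_i,\qquad i\in V.
\end{equation}
The same equations are obtained with arbitrary delays on the edges, or from the continuous-time model $\tau_i\dot y_i=-y_i+\sum_jf_{i,j}(y_j)+u_i$. Neither delays nor time constants need to be known. We put $f_{i,i}=0$ and $J=[f'_{i,j}(0)]$.

\begin{assumption}\label{ass:wp}
For every network considered, $I-J$ is invertible. Its inverse is denoted by $T$.
\end{assumption}

Equation \eqref{eq:model} then has a unique small solution $y=F(u)$ for small $u$, and $F$ is analytic. If the spectral radius of $J$ is less than one, $F(u)$ is the limit of \eqref{eq:dyn} started at rest. Stability plays no role in the proofs.

\begin{definition}[Class of functions $\Fm$]
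The class $\Fm$ consists of the real functions $g$, analytic near $0$, such that:
\begin{enumerate}
\item $g(0)=0$;
\item $g$ extends to a meromorphic function on $\C$;
\item $g$ is not of the form $as/(1+bs)$ with $a,b\in\R$.
\end{enumerate}
A network is in $\Fm$ if all its nonzero functions are.
\end{definition}

This class contains the class $\Fnl$ of \cite{vh-static}, whose members are nonlinear, vanish at zero and have an everywhere convergent Taylor series. After centering at an operating point, it also contains $\tanh$, the logistic function, and the Hill functions with an integer exponent of at least two.

\subsection{Identifiability}

Let $\M\subseteq V$ be the set of measured nodes and $\U=V\setminus\M$. The data are the functions $F_i$, $i\in\M$, known exactly on an arbitrarily small neighborhood of $u=0$.

\begin{definition}[Steady-state identifiability]
Two networks $f,\tilde f$ on $V$ are \emph{indistinguishable} if $F_i=\tilde F_i$ near $0$ for all $i\in\M$. A network in $\Fm$ is \emph{identifiable} if no other network in $\Fm$ is indistinguishable from it.
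\end{definition}

The graph of $\tilde f$ may differ from that of $f$, so identifiability includes the recovery of the topology.

We collect the outgoing functions of node $j$ in the curve
\begin{equation}\label{eq:curve}
\gamma_j(s)=s\,e_j-\sum_{i\neq j}f_{i,j}(s)\,e_i,
\end{equation}
where $e_1,\dots,e_n$ is the standard basis of $\R^n$. Then \eqref{eq:model} reads
\begin{equation}\label{eq:sum}
u=\Phi(y):=\gamma_1(y_1)+\dots+\gamma_n(y_n),
\end{equation}
and $F=\Phi^{-1}$. The vectors $\gamma_j'(0)$ are the columns of $I-J$.

\subsection{First results}

The condition of \cite{vh-full} is not sufficient at steady state.

\begin{example}[Conservation law]\label{ex:cons}
Let nodes 1 and 2 send part of their output to each other and the rest to node 3:
\begin{align*}
f_{2,1}&=g,& f_{3,1}(s)&=s-g(s),\\
f_{1,2}&=h,& f_{3,2}(s)&=s-h(s),
\end{align*}
with $g,h\in\Fnl$ and $g'(0)=h'(0)=0$. Every node has a path to node 3. Yet adding the three equations \eqref{eq:model} gives $F_3=u_1+u_2+u_3$, whatever $g$ and $h$ are.
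\end{example}

The following graph records where the nonlinear part of each signal arrives after passing through the linearized network.

\begin{definition}[Effective sinks]
The \emph{effective digraph} $G^*$ has an edge from $j$ to $i\neq j$ when
$$
\sum_{k}T_{i,k}\,f''_{k,j}(s)\not\equiv0 .
$$
An \emph{effective sink} is a strongly connected component of $G^*$ that no edge of $G^*$ leaves. The \emph{sensor condition} holds if every effective sink contains a measured node.
\end{definition}

In Example~\ref{ex:cons} the effective sinks are $\{1,2\}$ and $\{3\}$.

For $S\subseteq V$, let $W_S$ be the linear span of the vectors $\gamma_j'(s)$ with $j\in S$ and $s$ small. It also contains the corresponding vectors $\gamma_j(s)$ and $\gamma_j''(s)$. We call a nonempty set $S$ \emph{closed} if no edge of $G^*$ leaves it. The sensor condition says that $\U$ has no closed subset.

\begin{lemma}\label{lem:closed}
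For every nonempty $S$ we have $\dim W_S\geq|S|$, with equality if and only if $S$ is closed.
\end{lemma}
\begin{proof}
The space $TW_S$ is spanned by the vectors $T\gamma_j'(0)=e_j$ and $T\gamma_j''(s)$, $j\in S$. The $i$th entry of $T\gamma_j''(s)$ is $-\sum_kT_{i,k}f''_{k,j}(s)$. The dimension is $|S|$ exactly when these entries vanish for all $j\in S$ and $i\notin S$.
\end{proof}

\begin{proposition}[Necessity]\label{prop:nec}
Let $f$ be a network in $\Fm$ without isolated nodes. If the sensor condition fails, infinitely many networks in $\Fm$ with the same $G$ and the same $J$ are indistinguishable from $f$.
\end{proposition}
\begin{proof}
Let $S\subseteq\U$ be closed and let $\pi$ be the projection onto $\R^n/W_S$. By \eqref{eq:sum},
\begin{equation}\label{eq:quot}
\pi u=\sum_{i\notin S}\pi\gamma_i(y_i).
\end{equation}
By Lemma~\ref{lem:closed}, the vectors $\pi\gamma_i'(0)$, $i\notin S$, form a basis of the quotient. Hence \eqref{eq:quot} alone determines $y_i$ for $i\notin S$, and in particular all the measured outputs.

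There are a node $j$ and a nonzero vector $b\in W_S$ supported on the out-neighbors of $j$ in $G$. Indeed, if some $j\in S$ has an outgoing edge, take a nonzero value of $\gamma_j''$. Otherwise take $k\in S$, an in-neighbor $j$ of $k$, and $b=e_k$. Replacing $\gamma_j(s)$ by $\gamma_j(s)+\varepsilon s^2b$ changes neither \eqref{eq:quot} nor $J$. A difference of two functions of the form excluded from $\Fm$ is $O(s)$ at infinity, so each modified edge leaves $\Fm$ for at most one value of $\varepsilon$.
\end{proof}

\section{Analytic functions}

In this section the edge functions are only assumed to be analytic near $0$ and to vanish there. Linear edges are allowed.

\subsection{Tangent hyperplanes of the level sets}

Let $B$ be a small open box around $0$ on which $\Phi$ is a diffeomorphism, and let $B_0=\{y\in B: y_j=0\text{ for }j\in\M\}$. For $y\in B$ and $w\in\R^{\M}$, set
$$
p(y,w)=\sum_{i\in\M}w_i\nabla F_i(\Phi(y)),\qquad q_j=p\cdot\gamma_j''(y_j).
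$$
Since $F\circ\Phi$ is the identity,
\begin{equation}\label{eq:normal}
p\cdot\gamma_j'(y_j)=\begin{cases}w_j,&j\in\M,\\0,&j\in\U.\end{cases}
\end{equation}
Differentiation gives, for $j\in V$, $k\in\U$ and $i\in\M$,
\begin{equation}\label{eq:dp}
\frac{\partial p}{\partial y_k}\cdot\gamma_j'(y_j)=-q_k\delta_{j,k},\qquad
\frac{\partial p}{\partial w_i}\cdot\gamma_j'(y_j)=\delta_{j,i}.
\end{equation}
The vectors $\gamma_j'(y_j)$ form a basis. Therefore, when the measured coordinates of $y$ are fixed, the map $(y_{\U},w)\mapsto p$ is nonsingular exactly where $q_j\neq0$ for all $j\in\U$.

\begin{lemma}\label{lem:nondeg}
The following statements are equivalent.
\begin{enumerate}
\item The sensor condition holds.
\item No $q_j$ with $j\in\U$ vanishes identically on $B_0\times\R^{\M}$.
\item No constant vector $v\neq0$ satisfies $v\cdot\nabla F_i\equiv0$ for all $i\in\M$.
\end{enumerate}
\end{lemma}
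\begin{proof}
Assume 1), work on $B_0\times\R^{\M}$, and let $S=\{j\in\U:q_j\equiv0\}$. For $j\in S$, \eqref{eq:dp} shows that $p$ does not depend on $y_j$. Varying $y_j$ in \eqref{eq:normal}, we find that every value of $p$ is orthogonal to $W_S$. Take $v\in W_S$ and write $v=\sum_kc_k(y)\gamma_k'(y_k)$. From $p\cdot v\equiv0$ and \eqref{eq:normal} we get $c_k\equiv0$ for $k\in\M$. Differentiating $p\cdot v\equiv0$ gives $q_kc_k\equiv0$ for $k\in\U$, so $c_k\equiv0$ for $k\in\U\setminus S$ by analyticity. At $y=0$ this shows that $W_S$ is spanned by the vectors $\gamma_k'(0)$, $k\in S$. By Lemma~\ref{lem:closed} and 1), $S$ is empty, which is 2).

If 2) holds, the values of $p$ fill an open set, which gives 3). If 1) fails, \eqref{eq:quot} shows that the measured outputs are constant along $W_S$ for a closed set $S$, so 3) fails.
\end{proof}

By 3), the sensor condition can be read from the data. In particular, it is shared by indistinguishable networks.

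Now let $f$ satisfy the sensor condition and let $\tilde f$ be indistinguishable from $f$. Shrinking $B$, put $\tilde y=\tilde F(\Phi(y))$. This change of coordinates preserves the measured coordinates. As $p$ is built from the data, it also satisfies \eqref{eq:normal} with $\tilde\gamma_j'(\tilde y_j)$ in place of $\gamma_j'(y_j)$.

Choose a point of $B_0\times\R^{\M}$ where $q_j\neq0$ for all $j\in\U$, and let $p^*$ be the value of $p$ there. The map to $p$ is nonsingular at this point in either system of coordinates, so the numbers $\tilde q_j=p\cdot\tilde\gamma_j''(\tilde y_j)$, $j\in\U$, are nonzero too. Near this point we use $p$ and $z=y_{\M}$ as coordinates. For $j\in\U$, the output $y_j$ is a simple root of
\begin{equation}\label{eq:root}
p\cdot\gamma_j'(s)=0 .
\end{equation}
It is thus an analytic function $\sigma_j(p)$ of $p$ alone, and likewise $\tilde y_j=\tilde\sigma_j(p)$. This is the purpose of the new coordinates: equation \eqref{eq:root} involves a single node, whatever the cycles of the graph.

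Write $v_j(p)=\gamma_j'(\sigma_j(p))$ and $\tilde v_j(p)=\tilde\gamma_j'(\tilde\sigma_j(p))$. Then
\begin{equation}\label{eq:grad}
\nabla\sigma_j=-v_j/q_j,\qquad\nabla\tilde\sigma_j=-\tilde v_j/\tilde q_j .
\end{equation}
For $j,k\in\U$, we say that $j$ is \emph{matched} with $k$ if $v_j(p)$ and $\tilde v_k(p)$ are parallel for all $p$ near $p^*$. Each of the families $(v_j)$ and $(\tilde v_k)$ is linearly independent, so this is a partial bijection. Let $R,\tilde R\subseteq\U$ be the sets of unmatched indices of $f$ and $\tilde f$. We move $p^*$ slightly so that $v_j(p^*)$ and $\tilde v_k(p^*)$ are parallel only for matched pairs.

\begin{lemma}\label{lem:match}
In this situation the following hold.
\begin{enumerate}
\item $\gamma_j=\tilde\gamma_j$ for every $j\in\M$.
\item If $j$ is matched with itself, then $\sigma_j=\tilde\sigma_j$ and $\gamma_j=\tilde\gamma_j$. If $j$ is matched with $k\neq j$, then near $s=0$
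\begin{equation}\label{eq:inverse}
-\tilde f_{j,k}(-f_{k,j}(s))=s .
\end{equation}
\item $|R|=|\tilde R|\neq1$, and near $p^*$
\begin{equation}\label{eq:abel}
\sum_{j\in R}\gamma_j(\sigma_j(p))=\sum_{k\in\tilde R}\tilde\gamma_k(\tilde\sigma_k(p)).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
In the coordinates $(p,z)$, the equality $\Phi(y)=\tilde\Phi(\tilde y)$ becomes
$$
\sum_{j\in\U}\big[\gamma_j(\sigma_j(p))-\tilde\gamma_j(\tilde\sigma_j(p))\big]
=\sum_{j\in\M}\big[\tilde\gamma_j(z_j)-\gamma_j(z_j)\big].
$$
The right side vanishes at $z=0$, so both sides vanish identically. This gives 1). Differentiating the left side with \eqref{eq:grad} gives
$$
\sum_{j\in\U}\frac{v_jv_j^\top}{q_j}=\sum_{k\in\U}\frac{\tilde v_k\tilde v_k^\top}{\tilde q_k}.
$$
If $j$ is matched with $k$, the difference of their terms is $\mu_jv_jv_j^\top$ for a scalar function $\mu_j$. Hence
\begin{equation}\label{eq:rank}
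\sum_{j\in R}\frac{v_jv_j^\top}{q_j}+\sum_{j\in\U\setminus R}\mu_jv_jv_j^\top=\sum_{k\in\tilde R}\frac{\tilde v_k\tilde v_k^\top}{\tilde q_k}.
\end{equation}
The right side has rank $|\tilde R|=|R|$, and the left side has rank $|R|$ plus the number of nonzero $\mu_j$. All the $\mu_j$ therefore vanish.

For a matched pair, $\gamma_j(y_j)-\tilde\gamma_k(\tilde y_k)$ is thus constant on an open subset of $B_0$. It is analytic on $B_0$ and zero at the origin, so it vanishes on $B_0$. Its $j$th and $k$th entries give 2), and removing the matched pairs from the first identity gives \eqref{eq:abel}. Finally, if $|R|=1$, then \eqref{eq:rank} would make the two remaining vectors parallel.
\end{proof}

\subsection{Unmatched nodes lie on an algebraic curve}

Identity \eqref{eq:abel} has the form of Abel's addition theorem. We use the classical converse of that theorem; see \cite{griffiths} or \cite[Section~4.1]{pereira}.

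\begin{lemma}[Converse of Abel's theorem]\label{lem:converse}
Let $N\geq2$, and let $C_1,\dots,C_d$ be germs of smooth complex curves in $\PP^N(\C)$ that meet a hyperplane $H_0$ transversally at distinct points. For a hyperplane $H$ near $H_0$, let $P_\nu(H)=H\cap C_\nu$. Let $\eta_\nu\not\equiv0$ be holomorphic 1-forms on the $C_\nu$ such that $\sum_\nu P_\nu^*\eta_\nu=0$. Then there are an algebraic curve of degree $d$ containing all the $C_\nu$, and a rational 1-form on it that restricts to $\eta_\nu$ on each $C_\nu$.
\end{lemma}

The curve may be reducible. For $j\in R$, let $C_j$ be the complex germ of $s\mapsto[\gamma_j'(s)]\in\PP^{n-1}(\C)$ at $\sigma_j(p^*)$. Define $\tilde C_k$ for $k\in\tilde R$ in the same way. We call these germs \emph{arcs}, and $j$ and $k$ their \emph{indices}.

\begin{lemma}\label{lem:alg}
If $R\neq\emptyset$, the arcs lie on an algebraic curve $\Gamma$, and the degree of each irreducible component of $\Gamma$ is the number of arcs that it contains. There is a vector $\omega=(\omega_1,\dots,\omega_n)$ of rational 1-forms on $\Gamma$ that equals $d\gamma_j$ on $C_j$ and $-d\tilde\gamma_k$ on $\tilde C_k$.
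\end{lemma}
\begin{proof}
We have $|R|\geq2$ and $\M\neq\emptyset$, so $n\geq3$. The roots of \eqref{eq:root} under consideration are simple, so the $2|R|$ arcs are smooth and transversal to the hyperplane $p^*\cdot x=0$. They meet it at distinct points by the choice of $p^*$. Identity \eqref{eq:abel} extends to complex $p$ near $p^*$. Lemma~\ref{lem:converse} therefore applies to the forms $\ell(d\gamma_j)$ and $-\ell(d\tilde\gamma_k)$, for any linear form $\ell$ that vanishes at none of these points.

A component that contains $r$ arcs has degree at least $r$, and the total degree is $2|R|$. Thus equality holds for each component, and $\Gamma$ is the Zariski closure of the arcs, which does not depend on $\ell$. Letting $\ell$ run through a basis of admissible forms gives $\omega$.
\end{proof}

This already gives a uniqueness result with local hypotheses. The \emph{gain} of a directed cycle is the product of the derivatives at $0$ of its edge functions.

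\begin{proposition}[Small gains]\label{prop:gain}
Let $f$ satisfy the sensor condition. Suppose that each unmeasured node has an outgoing function whose first and second derivatives are algebraically independent over $\C$. If $\tilde f$ is indistinguishable from $f$, and all cycles of both networks have gains of modulus less than one, then $\tilde f=f$.
\end{proposition}
\begin{proof}
If $j\in R$, then $f'_{i,j}=-\omega_i/\omega_j$ and $f''_{i,j}=d(f'_{i,j})/\omega_j$ are rational functions on an irreducible curve for every $i$. They are algebraically dependent, contrary to the hypothesis. So $R=\emptyset$ and the matching is a permutation of $\U$. If it sends $j$ to $k\neq j$, then $\tilde f_{j,k}'(0)f_{k,j}'(0)=1$ by \eqref{eq:inverse}. A nontrivial cycle of the permutation would give a cycle of $f$ and a cycle of $\tilde f$ with reciprocal gains. The permutation is therefore the identity, and Lemma~\ref{lem:match} applies.
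\end{proof}

The ambiguity excluded by the gains is the reversal of a cycle, which is familiar from linear cyclic causal models \cite{lacerda}. Proposition~\ref{prop:gain} says nothing about polynomials, sines or $\tanh$, whose derivatives are algebraically dependent. We now turn to the whole class $\Fm$, where no condition on the gains is needed.

\section{General digraphs with meromorphic functions}

\begin{definition}[Exceptional node]\label{def:exc}
A node $j$ is \emph{exceptional} if the real span of the second derivatives $f''_{i,j}$, $i\neq j$, is exactly one of the spaces
$$
\langle 1,s\rangle,\quad\langle e^{\lambda s}\rangle,\quad\langle e^{\lambda s},e^{2\lambda s}\rangle,\quad\langle e^{-\lambda s},e^{\lambda s}\rangle,
$$
for some real $\lambda\neq0$. An \emph{exceptional cycle} is a directed cycle of $G$ whose nodes are all unmeasured and exceptional.
\end{definition}

Let $f$ and $\tilde f$ be indistinguishable networks in $\Fm$ that satisfy the sensor condition. We keep the notation of the previous section.

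\begin{lemma}[Lines and conics]\label{lem:forms}
A node can only be matched with itself, so $R=\tilde R$. For each $j\in R$, one of the following holds.
\begin{enumerate}
\item (\emph{Line node}) The components of $\Gamma$ containing $C_j$ and $\tilde C_j$ are two lines. Each of $\gamma_j'(s)$ and $\tilde\gamma_j'(s)$ has one of the forms
$$
\text{(L1)}\ \ a+sb,\qquad\text{(L2)}\ \ a+e^{\lambda s}b .
$$
\item (\emph{Conic node}) The arcs $C_j$ and $\tilde C_j$ lie on one component, which is a conic, and $\gamma_j'(s)$ has one of the forms
\begin{align*}
&\text{(C1)}\ \ a+sb+s^2c,\\
&\text{(C2)}\ \ a+e^{\lambda s}b+e^{2\lambda s}c,\\
&\text{(C3)}\ \ a+e^{-\lambda s}b+e^{\lambda s}c .
\end{align*}
\end{enumerate}
The vectors in each form are linearly independent, the $j$th entry of $a$ is $1$, and the $j$th entries of $b$ and $c$ are $0$. The vectors and $\lambda\neq0$ are real, except possibly in (C3), where one may have $\lambda$ imaginary, $a$ real and $b=\bar c$.
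\end{lemma}
\begin{proof}
See Appendix~\ref{app:forms}.
\end{proof}

The terms of \eqref{eq:abel} are now elementary functions of $p$. Their singularities must cancel, and this forces feedback.

\begin{proposition}[Ambiguities need a cycle]\label{prop:cycle}
If $R\neq\emptyset$, then $f$ has an exceptional cycle. If, moreover, $R$ contains no conic node, then for each $j\in R$ both $\gamma_j'$ and $\tilde\gamma_j'$ have the form (L2), with the same $\lambda$ and parallel vectors $b$.
\end{proposition}
\begin{proof}
For a component $X$ of $\Gamma$, let $\theta^X(p)$ be the sum of the terms $\gamma_j(\sigma_j(p))$ and $-\tilde\gamma_j(\tilde\sigma_j(p))$ belonging to the arcs in $X$. Then \eqref{eq:abel} says that
\begin{equation}\label{eq:trace}
\sum_X\theta^X=0 .
\end{equation}
Let $X$ have index $j$, and write $\alpha=p\cdot a$, $\beta=p\cdot b$, $\chi=p\cdot c$ for its vectors. For a line, the root of \eqref{eq:root} is
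\begin{equation}\label{eq:lineroot}
-\frac{\alpha}{\beta}\ \text{ in (L1)},\qquad\frac1\lambda\log\Big(-\frac\alpha\beta\Big)\ \text{ in (L2)}.
\end{equation}
For a conic, the same form $\omega$ serves both arcs. Up to a constant we thus have $\theta^X=\gamma_j(s_1)+\gamma_j(s_2)$, where $s_1,s_2$ are roots of \eqref{eq:root} representing the two points of $X$ on the hyperplane $p\cdot x=0$. Equation \eqref{eq:root} is quadratic in $s$ or in $e^{\lambda s}$. By Vi\`ete's formulas the entry $\theta^X_j$ is, up to a constant,
\begin{equation}\label{eq:conicroot}
-\frac\beta\chi,\qquad\frac1\lambda\log\frac\alpha\chi,\qquad\frac1\lambda\log\frac\beta\chi
\end{equation}
in (C1), (C2) and (C3) respectively. The other symmetric functions of the roots that occur in $\theta^X$ are Laurent polynomials in $\alpha,\beta,\chi$. Thus, for lines and conics alike, $d\theta^X$ is a rational form on $\C^n$ whose poles lie on the hyperplanes $\alpha=0$, $\beta=0$, $\chi=0$.

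We use the following fact twice.

($*$) \emph{Let $v\neq0$ be a vector with $v_j=0$, and let $Y$ be a line of index $i\neq j$. Then $d\theta^Y_j$ has no pole along $p\cdot v=0$.}

To see this, let $a,b$ be the vectors of $Y$. If $b_j=0$, the corresponding function from $i$ to $j$ is linear, hence zero, and $\theta_j^Y=0$. If $b_j\neq0$, then by \eqref{eq:lineroot} the poles of $d\theta_j^Y$ lie on $p\cdot b=0$ and, only when $a_j\neq0$, on $p\cdot a=0$. Neither is the hyperplane $p\cdot v=0$, because $v_j=0$.

\emph{Case 1: there is a conic node.} Let $j$ be any conic node and $X$ its conic. By \eqref{eq:conicroot}, $d\theta_j^X$ has a pole along $p\cdot c=0$, and $c_j=0$. By \eqref{eq:trace} and ($*$), there is a conic $Y$ of index $i\neq j$ such that $d\theta^Y_j$ has a pole along the same hyperplane. In particular $f_{j,i}\not\equiv0$.

Suppose that the exponent $\lambda$ of $X$ is imaginary. Since $c$ and $\bar c$ are independent, $[c]$ is not a real point. Then $Y$ must also have an imaginary exponent, and its two nonreal vectors are parallel to $c$ and $\bar c$. Their $j$th entries vanish, so $f_{j,i}$ is linear, which is impossible.

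Every conic node is therefore exceptional and has a conic node as an in-neighbor in $G$. This yields an exceptional cycle.

\emph{Case 2: there is no conic node.} Let $j\in R$, and let $a,b$ and $\tilde a,\tilde b$ be the vectors of its two lines. By \eqref{eq:trace} and ($*$), $d\sigma_j-d\tilde\sigma_j$ has no pole along $\beta=0$. By \eqref{eq:lineroot}, $d\sigma_j$ has a pole there, which is double in (L1) and simple with residue $-1/\lambda$ in (L2). The vector $\tilde a$ is not parallel to $b$, as its $j$th entry is $1$. Hence $\tilde b$ is parallel to $b$, both lines have the same form, and in (L2) they have the same $\lambda$.

The difference $\sigma_j-\tilde\sigma_j$ cannot be constant, since $j$ would then be matched by \eqref{eq:grad}. This rules out (L1), where that difference is a quotient of linear forms without a pole. So all nodes of $R$ have the form (L2) and are exceptional. Each has the same out-neighbors in both networks, namely the support of its vector $b$. If some $j\in R$ had no in-neighbor in $R$, the $j$th entry of \eqref{eq:abel} would read $\sigma_j=\tilde\sigma_j$. Thus $R$ contains a directed cycle.
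\end{proof}

\begin{lemma}[Finiteness]\label{lem:finite}
If a network in $\Fm$ satisfies the sensor condition, then at most $2^n(2n+1)^{4n}$ networks in $\Fm$ are indistinguishable from it.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:finite}.
\end{proof}

\begin{theorem}[General digraphs]\label{thm:main}
Let $f$ be a fully excited network in $\Fm$ that satisfies Assumption~\ref{ass:wp} and has no isolated node.
\begin{enumerate}
\item The set of networks in $\Fm$ indistinguishable from $f$ is finite if and only if every effective sink contains a measured node.
\item If $f$ has no exceptional cycle, then $f$ is identifiable, graph included, if and only if every effective sink contains a measured node.
\end{enumerate}
\end{theorem}
\begin{proof}
Necessity in both parts is Proposition~\ref{prop:nec}, and sufficiency in 1) is Lemma~\ref{lem:finite}. For 2), let $\tilde f$ in $\Fm$ be indistinguishable from $f$. Proposition~\ref{prop:cycle} gives $R=\emptyset$. By Lemma~\ref{lem:forms} each unmeasured node is matched with itself, and Lemma~\ref{lem:match} gives $\gamma_j=\tilde\gamma_j$ for all $j\in V$.
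\end{proof}

In the following corollaries, the networks satisfy the standing hypotheses of Theorem~\ref{thm:main}.

\begin{corollary}[Saturating and Lipschitz functions]\label{cor:lip}
Suppose that each edge function is globally Lipschitz on $\R$ or has a pole in $\C$. Then the network is identifiable if and only if every effective sink contains a measured node. The least number of sensors is the number of effective sinks.
\end{corollary}
\begin{proof}
The function on an edge leaving an exceptional node is entire, and its derivative is unbounded on $\R$. So there is no exceptional node. The effective sinks are disjoint.
\end{proof}

\begin{corollary}[Directed acyclic graphs]\label{cor:dag}
An acyclic network is identifiable at steady state if and only if its sinks are measured.
\end{corollary}
\begin{proof}
Order the nodes topologically, so that $T$ is triangular with unit diagonal. All edges of $G^*$ then point forward. If $i$ is the first out-neighbor of $j$, then $\sum_kT_{i,k}f''_{k,j}=f''_{i,j}\not\equiv0$. Hence $G^*$ is acyclic and has the same sinks as $G$.
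\end{proof}

This recovers the sufficiency in \cite[Theorem~1]{vh-static} from constant inputs only, without knowledge of the graph, and against competing networks that may have cycles.

\begin{corollary}[Generic networks]\label{cor:gen}
Fix a digraph $G$. In the space of the derivatives $f_{i,j}^{(r)}(0)$, $1\leq r\leq6$, of its edge functions, there is a proper algebraic subset outside which the following holds. A network with graph $G$ is identifiable if and only if a node is measured in every sink of the condensation of $G$. In particular, if $G$ is strongly connected, any single node suffices.
\end{corollary}
\begin{proof}
If no edge of $G$ leaves $S$, then $W_S\subseteq\R^S$ and $S$ is closed. If an edge of $G$ leaves $S$, then $S$ can be closed only when the vectors $\gamma_j'(0),\gamma_j''(0)$, $j\in S$, have rank at most $|S|$. This algebraic condition is proper, since it fails when $J=0$ and $f''_{i,j}(0)\neq0$ on all edges. Outside these finitely many conditions, the effective sinks are the sinks of the condensation of $G$.

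If $j$ is exceptional, each $f''_{i,j}$ satisfies a second-order linear differential equation with constant coefficients. Then $\det[f_{i,j}^{(2+k+l)}(0)]_{k,l=0}^2=0$, which is again a proper algebraic condition. Theorem~\ref{thm:main} applies.
\end{proof}

The hypothesis on exceptional cycles cannot be removed, even for stable networks in $\Fnl$ with a known graph.

\begin{example}[A triangle with hidden orientation]\label{ex:tri}
Take four nodes and measure node 4. For $i\in\{1,2,3\}$, with $i\pm1$ read modulo 3, let
\begin{gather*}
f_{i,i-1}(s)=e^s-1-s,\qquad f_{i,i+1}(s)=1-s-e^{-s},\\
f_{4,i}(s)=2\sinh s .
\end{gather*}
Here $J^2=0$, so the rest equilibrium is stable. Also $\sum_kT_{4,k}f''_{k,i}=6\sinh s$, so the sensor condition holds. Put $\rho=y_1+y_2+y_3$ and $x_i=e^{y_{i-1}}-e^{-y_{i+1}}$. The equations \eqref{eq:model} become
$$
x_i=\rho-u_i,\qquad y_4=u_4+x_1+x_2+x_3 .
$$
Expanding the product gives $x_1x_2x_3+x_1+x_2+x_3=2\sinh\rho$. Hence $\rho$ is the unique small solution of
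$$
\prod_{i=1}^3(\rho-u_i)+\sum_{i=1}^3(\rho-u_i)=2\sinh\rho ,
$$
and $F_4$ is symmetric in $u_1,u_2,u_3$. Exchanging the labels 1 and 2 in the edge functions swaps the clockwise and counterclockwise functions of the triangle. The result is a different network with the same graph and the same $F_4$.
\end{example}

\begin{proposition}[All four families occur]\label{prop:sharp}
For each of the four spaces in Definition~\ref{def:exc}, with $\lambda=1$, there are a network in $\Fnl$ and a set $\M$ such that the sensor condition holds, every unmeasured node is exceptional with that space, and the network is not identifiable.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\begin{remark}[Linear fractional functions]
Suppose that two unmeasured nodes 1 and 2 have rational outgoing functions, and that $f_{2,1}$ and $f_{1,2}$ are nonzero and of the form $as/(1+bs)$. One can then parametrize $\gamma_1$ by its second entry and $\gamma_2$ by its first entry, and exchange the two curves. The new network has the same measured responses, its modified functions are rational, and the gain of the cycle is inverted. This is why such functions are excluded from $\Fm$.
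\end{remark}

\section{Conclusions and future work}

For fully excited networks in $\Fm$ with a nondegenerate rest equilibrium and no isolated node, we have determined which sensors reduce the steady-state ambiguity to a finite set: one in each effective sink. The same sensors give uniqueness unless the network has an exceptional cycle. The advantage of nonlinearity therefore survives feedback, an unknown graph and the loss of all timing information, and a generic strongly connected network of this class is determined by the equilibria of any one of its nodes.

In the presence of an exceptional cycle we have bounded the number of indistinguishable networks, but we have not given a criterion for that number to be one. The results also assume exact responses, and do not quantify the sensitivity to noise. A further question is partial excitation, where one observes only the intersection of the translation manifolds with a coordinate subspace.

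\appendix

\subsection{Proof of Lemma~\ref{lem:forms}}\label{app:forms}

Suppose that $j$ is matched with $k\neq j$. Identity \eqref{eq:inverse} extends to the complement in $\C$ of the poles of $f_{k,j}$, so $f_{k,j}$ is injective there. By Picard's theorem it is rational, and then it has degree one. This is excluded in $\Fm$. Hence $R=\tilde R$.

\emph{The form $\omega_j$ on a component.} Consider an arc of index $j$ from either network, and denote its curve by $\gamma$. Let $X$ be the normalization of the component containing it. Since $\gamma'$ is meromorphic, $s\mapsto[\gamma'(s)]$ is holomorphic on $\C$. By the identity theorem its image lies in that component, and it lifts to a nonconstant holomorphic map $\phi:\C\to X$ with
$$
\phi^*\omega=\pm d\gamma,\qquad\text{in particular}\qquad\phi^*\omega_j=\pm ds .
$$
If $\phi$ has local degree $e$ at a point and $\omega_j$ has order $m$ at its image, then $\phi^*\omega_j$ has order $e(m+1)-1$. This must be zero, so $e=1$ and $m=0$. Thus $\phi$ is unramified and omits the zeros and poles of $\omega_j$.

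A hyperbolic Riemann surface receives no nonconstant holomorphic map from $\C$. So either $X$ has genus one and $\omega_j$ has no zeros or poles, or $X=\PP^1$ and the divisor of $\omega_j$, which has degree $-2$, is supported on one or two points. In the case of two points, place them at $t=0,\infty$, so that $\omega_j$ is a multiple of $t^mdt$. If $m\neq-1$, then $(t\circ\phi)^{m+1}$ would be a nonconstant affine function of $s$ without zeros. Hence $m=-1$. With a suitable coordinate $t$, three cases remain:
\begin{itemize}
\item[(a)] $X$ has genus one and $\omega_j$ is holomorphic;
\item[(b)] $X=\PP^1$, $\omega_j=\pm dt$ and $t\circ\phi=s$;
\item[(c)] $X=\PP^1$, $\omega_j=\pm dt/(\lambda t)$ and $t\circ\phi=e^{\lambda s}$.
\end{itemize}

\emph{Arcs on one component have the same index.} Suppose that the component also contains an arc of index $k\neq j$. The same three cases apply to $\omega_k$. Let $g$ be the $k$th entry of $\gamma$. Then $dg=\pm\phi^*\omega_k\neq0$, so $g\in\Fm$.

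In genus one, $\omega_k$ and $\omega_j$ are proportional, so $g$ is linear, a contradiction. If $\omega_k$ is in case (c), its two simple poles are omitted by $\phi$, because the differential of a meromorphic function has no residues. Then $\omega_j$ is in case (c) with the same poles, the forms are proportional, and $g$ is again linear. Exchanging the roles of the two arcs rules out case (c) for $\omega_j$ too. If both forms are in case (b), their primitives are two global coordinates on $\PP^1$. Then $g$ is a rational function of degree one, which is also excluded.

By Lemma~\ref{lem:alg}, every component is therefore a line with one arc, or an irreducible conic with the two arcs $C_j,\tilde C_j$. In particular, case (a) does not occur.

\emph{The five forms.} Let $d\in\{1,2\}$ be the degree of the component. In the coordinate $t$, it is parametrized by a vector polynomial $Q(t)$ of degree $d$ with $d+1$ linearly independent coefficients. The entries of $Q$ thus span all polynomials of degree at most $d$. Since the $j$th entry of $\gamma'$ is $1$, we have $\gamma'(s)=Q(t)/Q_j(t)$ with $t=s$ or $t=e^{\lambda s}$.

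If $Q_j$ vanished at a point $t_0\in\phi(\C)$, some linear combination of the entries of $\gamma'$ would equal $1/(t-t_0)$. This has a simple pole as a function of $s$, which is impossible for a derivative. So $Q_j$ is constant in case (b), and a monomial in case (c). After replacing $\lambda$ by $-\lambda$ if necessary, we obtain the five forms, with the stated $j$th entries.

Finally, $\gamma'$ is real on $\R$, so conjugation permutes its exponents and the corresponding vectors. The sets $\{0,\lambda\}$ and $\{0,\lambda,2\lambda\}$ are invariant under conjugation only for real $\lambda$, and $\{0,\pm\lambda\}$ only for real or imaginary $\lambda$.

\subsection{Proof of Lemma~\ref{lem:finite}}\label{app:finite}

Take any finite family of distinct networks in $\Fm$ that are indistinguishable from $f$. They all satisfy the sensor condition by Lemma~\ref{lem:nondeg}, and one point $p^*$ can be used for all pairwise comparisons. For a member $g$, let $K(g)$ be the set of conic nodes in the comparison of $f$ with $g$. This divides the family into at most $2^n$ classes.

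If $K(g)=K(h)$, the comparison of $g$ with $h$ has no conic node. Indeed, for $j\in K(g)$, the arcs of $g$ and $h$ both describe the second intersection of the hyperplane with the conic of $f$, so $j$ is matched between $g$ and $h$. Suppose that $j\notin K(g)$ is a conic node for $g$ and $h$. Their arcs do not lie on lines, so both are matched with that of $f$, and hence with each other. This is a contradiction.

Fix a class and a member $g^0$ of it. Let $L$ be the set of unmeasured nodes at which $g^0$ has the form (L2). By Proposition~\ref{prop:cycle}, every member $g$ of the class is matched with $g^0$ at the unmeasured nodes outside $L$. At $j\in L$, the derivative of its curve is
$$
a^{(j)}+e^{\lambda_js}b^{(j)},
$$
where $\lambda_j$ and the point $[b^{(j)}]$ do not depend on $g$. By Lemma~\ref{lem:match}, the sum $\sum_{j\in L}\gamma_j(\sigma_j(p))$ formed with the curves of $g$ does not depend on $g$ either. By \eqref{eq:lineroot} it equals
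$$
\sum_{j\in L}\frac{a^{(j)}}{\lambda_j}\log\Big(-\frac{p\cdot a^{(j)}}{p\cdot b^{(j)}}\Big)+\text{a rational function of }p .
$$
For a projective point $P$, take the residue of its differential along $p\cdot P=0$. We find that
$$
\Delta(P)=\sum_{j:\,[a^{(j)}]=P}\frac{a^{(j)}}{\lambda_j}-\sum_{j:\,[b^{(j)}]=P}\frac{a^{(j)}}{\lambda_j}
$$
is the same for all $g$. The function $\Delta$ takes at most $2n+1$ values.

Regard each $j\in L$ as an edge between the distinct points $[a^{(j)}]$ and $[b^{(j)}]$, carrying the flow $a^{(j)}/\lambda_j$. Then $\Delta$ is the divergence of this flow. The multigraph is a forest. Otherwise a cycle with $k$ edges would give $k$ unmeasured nodes whose curves span at most $k$ dimensions, contrary to Lemma~\ref{lem:closed} and the sensor condition. A flow on a forest is determined by its divergence, by removing leaves one at a time.

The vectors $a^{(j)}$ are thus determined by the partition of the $2|L|$ edge ends into vertices, together with the value of $\Delta$ at each end. There are at most $(2n+1)^{4n}$ such data. Two members with the same vectors $a^{(j)}$ have the same lines at all $j\in L$. All their unmeasured nodes are then matched, so they are equal by Lemma~\ref{lem:match}.

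\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Example~\ref{ex:tri} covers $\langle e^{-s},e^s\rangle$. For each other space we give curves $\xi_j,\tilde\xi_j$ in $\R^{m+1}$ and linear forms $\ell_j$, $1\leq j\leq m$, with three properties.
\begin{itemize}
\item[(i)] The tangent vectors of any $k\geq1$ of the curves $\xi_j$ span more than $k$ dimensions.
\item[(ii)] $\ell_j(\xi_j(s))=\ell_j(\tilde\xi_j(s))=s$, and for $i\neq j$ each of $\ell_i\circ\xi_j$ and $\ell_i\circ\tilde\xi_j$ is zero or not affine.
\item[(iii)] Near a generic real $p$ at which every $p\cdot\xi_j$ has a chosen nondegenerate real critical point, the functions $p\cdot\tilde\xi_j$ have such points too, with the same sum of critical values.
\end{itemize}

\emph{The space $\langle1,s\rangle$.} Let $m=5$, $\epsilon=(1,-4,6,-4,1)$, and
$$
\xi_j(s)=\epsilon_j\,(s,\ js,\ j^2s,\ s^2,\ js^2,\ s^3),\qquad\tilde\xi_j(s)=-\xi_j(-s).
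$$
Take $\ell_j(x)=x_1/\epsilon_j+x_5-jx_4$. Any $k$ curves span $\min(k,3)+\min(k,2)+1>k$ dimensions. We have $p\cdot\xi_j=\epsilon_j(\alpha_js+\beta_js^2+\chi s^3)$, with $\alpha_j$ quadratic and $\beta_j$ affine in $j$. Its two critical values add up to
$$
\epsilon_j\Big(-\frac{2\alpha_j\beta_j}{3\chi}+\frac{4\beta_j^3}{27\chi^2}\Big).
$$
The weights $\epsilon_j$ annihilate cubic polynomials in $j$, so these quantities have sum zero. Minus the second critical value is a critical value of $p\cdot\tilde\xi_j$, which gives (iii).

\emph{The space $\langle e^s\rangle$.} Let $m=4$, let $a_1,a_2,a_3,b_1,b_2$ be a basis of $\R^5$, and put $a_4=a_1+a_3-a_2$, $b_3=b_1$, $b_4=b_2$. Let $j\mapsto j'$ exchange $1$ with $2$ and $3$ with $4$. Set
$$
\xi_j(s)=sa_j+e^sb_j,\qquad\tilde\xi_j(s)=sa_{j'}+e^sb_j .
$$
Let $\ell_j$ equal $1$ on $a_j,a_{j'},b_{j'}$, and $0$ on $b_j$ and on the other two vectors $a_i$. Property (i) holds because any three of the $a_i$ are independent and four curves involve both $b_1$ and $b_2$. With $\alpha_j=p\cdot a_j$ and $\beta_j=p\cdot b_j$, the critical point of $p\cdot\xi_j$ is real when $\alpha_j\beta_j<0$, and the critical value is $\alpha_j\log(-\alpha_j/\beta_j)-\alpha_j$. The relation $\alpha_1+\alpha_3=\alpha_2+\alpha_4$ then forces all the $\alpha_j$ to have one sign, and makes the two sums of critical values equal.

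\emph{The space $\langle e^s,e^{2s}\rangle$.} Let $m=8$ and $\epsilon=(1,-3,3,-1)$. For $1\leq j\leq4$ and real $t\neq0$, put $A_j(t)=(1,j,j^2)\log|t|$ and $B_j(t)=(t,jt,t^2)$, and define
$$
Z_j=\epsilon_j(A_j,B_j,0),\qquad Z_{j+4}=-\epsilon_j(A_j,0,B_j)
$$
in $\R^9$. For $1\le j\le 8$, set $\xi_j(s)=Z_j(e^s)$ and $\tilde\xi_j(s)=-Z_j(\pm e^{-s})$, where the sign is that of the second critical point of $p\cdot Z_j$. For $j\leq4$, take
\begin{align*}
\ell_j(x)&=x_1/\epsilon_j+x_5-jx_4+x_9,\\
\ell_{j+4}(x)&=-x_1/\epsilon_j+x_8-jx_7+x_6 .
\end{align*}
The span in (i) splits along the three blocks. Any $k\geq1$ curves from one group of four contribute $\min(k,2)+1$ dimensions in their own block, which is at least $k$ for $k\leq3$ and is $k-1$ for $k=4$. The first block contributes at least one dimension, and three if a whole group is used. This proves (i). The two critical values of $\alpha\log|t|+\beta t+\chi t^2$ add up to
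$$
\alpha\log|\alpha/2|-\alpha-\alpha\log|\chi|-\beta^2/(4\chi).
$$
The first two terms cancel between $j$ and $j+4$. The other two are quadratic in $j$ and are annihilated by the weights $\epsilon_j$. This proves (iii).

\emph{Construction of the networks.} Let $n=2m+1$. Choose a generic basis $\ell_{m+1},\dots,\ell_n$ of linear forms, so that none is affine along any of the curves. The map $\Lambda=(\ell_1,\dots,\ell_n)$ is injective. Rado's theorem \cite{rado} states that sets of vectors have linearly independent representatives if any $k$ of the sets span at least $k$ dimensions. By (i), there are thus points $s_j^*$ at which the vectors $\xi_j'(s_j^*)$ are independent. Put
$$
\gamma_j(s)=\Lambda\big(\xi_j(s_j^*+s)-\xi_j(s_j^*)\big),\qquad j\leq m .
$$
Measure the nodes $j>m$, and give them generic quadratic outgoing functions, so that Assumption~\ref{ass:wp} holds. By (ii) this is a network in $\Fnl$ whose unmeasured nodes have the required space. By (i) it satisfies the sensor condition.

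By Lemma~\ref{lem:nondeg} and the surjectivity of $\Lambda^\top$, we may move the $s_j^*$ slightly so that they are nondegenerate critical points of the functions $p^*\cdot\xi_j$ for a generic $p^*\in\R^{m+1}$. Define $\tilde\gamma_j$, $j\leq m$, in the same way from $\tilde\xi_j$ and the critical points given by (iii), and keep the curves of the measured nodes. The two networks differ, because $\tilde\xi_j'$ is not a shift of $\xi_j'$.

The gradient in $p$ of a critical value of $p\cdot\xi_j$ is the corresponding point of the curve. By (iii), the sums of these points agree for the two families, and as a function of $p$ this common sum has rank $m$. The sets $\{\sum_{j\leq m}\gamma_j(y_j)\}$ and $\{\sum_{j\leq m}\tilde\gamma_j(y_j)\}$ are therefore the same germ $H$ of an $m$-dimensional manifold, and both parametrizations are regular. So the second network also satisfies Assumption~\ref{ass:wp}. In both networks, the measured outputs equal $z$ exactly when $u-\sum_{j>m}\gamma_j(z_j)\in H$. They are indistinguishable.

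\end{document}
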